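# The Budget–Accuracy Curve Determines Downstream Risk: Minimax Correction with Any Hierarchy of Imperfect Reviewers

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine labels are cheap, but the people who correct them are costly and make mistakes. Hierarchical pipelines route examples among such reviewers, yet it has not been known how accurate a model the best pipeline can train. We determine this up to universal constants for every binary VC class, every budget and every collection of priced reviewers with bounded error. Errors may be instance-dependent, correlated and influenced by earlier answers, and no reviewer need be perfect. The minimax excess risk is a sampling term plus an explicit integral of the optimal annotation error as a function of the budget per example. The lower bound covers all adaptive pipelines. The upper bound is attained by a rollback rule that stores one label and one confidence value, and it extends to any number of classes. When an expert is available, we give a closed form for the effective price of a clean label and an explicit review order that achieves it. For a chain of reviewers ending in an expert, unknown reliabilities cost only an additive term independent of the model class.

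## 1 Introduction

Training sets are increasingly labeled by a model and then partly corrected by people. An annotation system must decide whom to ask, whose answer to keep and when to stop. HAC-R (Anonymous, 2026) organizes these decisions into *Acquire*, *Resolve* and *Escalate*. It gives an unbiased training loss for any number of reviewers followed by a perfect expert. Work of this kind rests on a premise: *buying more accurate annotations yields a more accurate model.*

In this form the premise is unreliable. In one HAC-R experiment, rollback adds 1.12 points of annotation accuracy and removes 1.80 points of test accuracy. That paper asks how the two quantities are related. It also leaves imperfect heterogeneous experts and reliability-adaptive rollback to future work.

There are two obstacles to an answer. The first is **unknown error structure**: reviewers fail on the same examples and are swayed by each other, so their errors cannot simply be averaged away. The second is **unrestricted routing**: a pipeline may skip reviewers, revisit examples or accept bias, so optimizing one estimator's variance does not show what is possible.

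We show that the premise holds once accuracy is measured along the whole budget–accuracy curve. Let $\mathrm{err}(b)$ be the optimal annotation error at expected cost $b$ per example, as defined in Section 2. With $N$ machine-labeled examples, total budget $B$ and VC dimension $d$, the minimax excess risk is of order

$$\sqrt{\frac dN}+\sqrt{\frac dB}\int_0^{b^*}\sqrt{\frac{\mathrm{err}(b)}{b}}\,db,\qquad\text{where }\ \mathrm{err}(b^*)=\frac{d\,b^*}{B}.$$

We make three contributions. (i) We prove this characterization, with no logarithmic factors and with constants independent of the number, prices and error rates of the reviewers (Theorem 1). (ii) We evaluate it in closed form at large budgets and identify a review order that is optimal up to a constant (Theorem 2). (iii) We adapt to unknown reliabilities in a chain of reviewers (Theorem 3).

## 2 Problem Settings and Assumption

**Data annotation.** The pool consists of $N$ i.i.d. examples $(X_i,Y_i^M,Y_i)$ with labels in a finite set $\mathcal Y$. The input $X_i$ and the machine label $Y_i^M$ are free, and the true label $Y_i$ is hidden. The machine label may be random given $X$. We assume only that $\Pr[Y^M\ne Y]\le\eta_0$, where $0<\eta_0\le1/2$.

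**Bounded-error assumption.** Reviewer $j\in\{1,\dots,K\}$ charges $c_j>0$ and can be consulted once per example. The *trail* $h$ of an example lists the reviewers consulted so far and their answers. Each answer is drawn, with fresh randomness, from an unknown distribution depending on $(X,Y^M,Y,h)$ and satisfying

$$\Pr[\text{reviewer }j\text{ errs}\mid X,Y^M,Y,h]\le\eta_j\le\tfrac12. \tag{1}$$

A reviewer with $\eta_j=0$ is an *expert*. There need not be one. Reviewers may have prerequisites, given by a partial order, which must be consulted first on the same example. A total order is called a *chain*, and is the arrangement used by HAC-R. An *instance* is a law for $(X,Y^M,Y)$ together with response distributions obeying these bounds.

**Budget settings.** A pipeline adaptively chooses example–reviewer pairs and then outputs any classifier $\hat f:\mathcal X\to\mathcal Y$, which sees only $X$ at test time. Its expected cost must be at most $B>0$ on every instance. With $L(f)=\Pr[f(X)\ne Y]$, the minimax excess risk for a class $\mathcal F$ is

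$$\mathcal R(N,B)=\inf_{\text{pipelines}}\ \sup_{\text{instances}}\Big(\mathbb E L(\hat f)-\inf_{f\in\mathcal F}L(f)\Big).$$

The graph dimension $d_G$ is the VC dimension of the sets $\{(x,y):f(x)=y\}$. The Natarajan dimension $d_N$ is the largest number of points, each assigned two distinct labels, on which $\mathcal F$ realizes every choice between them. For binary labels both equal the VC dimension. We assume $1\le d_N\le d_G\le N$ and the usual measurability conditions. Constants $c,C$, and those hidden by $\asymp$, are universal.

**The budget–accuracy curve.** The *reference model* has one hidden bit $Z$, read as "the machine is wrong", with $\Pr[Z=1]=\eta_0$. Reviewer $j$ reports $Z$, flipped independently with probability exactly $\eta_j$. A *test* is a possibly randomized decision tree that consults reviewers, respects the prerequisites and guesses $Z$.

Let $\mathrm{err}(b)$ be the least error probability of a test with expected cost at most $b$. This function is continuous and nonincreasing, with $\mathrm{err}(0)=\eta_0$. Define

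$$V(\rho)=\min_{b\ge0}\{\mathrm{err}(b)+\rho b\},\qquad \Phi(\lambda)=\int_0^1V(\lambda/t^2)\,dt. \tag{2}$$

Both depend only on the prices, error bounds and prerequisites.

## 3 Staged Hierarchical Correction with Rollback

### 3.1 Pipeline Overview

Fix $\lambda>0$ and a number of stages $m$, and put $t_k=2^{k-m}$. A *staged policy* processes one example. In stage $k$ it consults zero or more reviewers at total cost $C_k$, and then records a label $Y^{R,k}$. We set $Y^{R,0}=Y^M$. The loss of the policy is

$$G=\sum_{k=1}^m\Big(t_k\,\mathbb 1\{Y^{R,k}\ne Y\}+\frac{\lambda C_k}{t_k}\Big). \tag{3}$$

Later stages are run on fewer examples, so their costs count less and their errors count more. Our pipeline uses $\lambda=d_G/B$ and $m=\lceil\log_2(2N)\rceil$.

### 3.2 Acquire

Each example draws an independent uniform $U_i\in[0,1]$ and completes stage $k$ exactly when $U_i\le p_k$, where

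$$p_0=1,\qquad p_k=\min\Big\{1,\frac{d_G}{N t_kA}\Big\},\qquad A=2\Phi(\lambda). \tag{4}$$

### 3.3 Resolve

Give source $j\in\{0,\dots,K\}$ the weight $w_j=\ln\frac{1-\eta_j}{\eta_j}$. The policy stores a label $y$ and a confidence $a$, initially $(Y^M,w_0)$. When reviewer $j$ answers $y'$, it updates

$$(y,a)\leftarrow\begin{cases}(y,\ a+w_j), & y'=y\quad\text{(confirm)},\\ (y,\ a-w_j), & y'\ne y,\ w_j\le a\quad\text{(roll back)},\\ (y',\ w_j-a), & y'\ne y,\ w_j>a\quad\text{(accept)}.\end{cases} \tag{5}$$

An expert's answer is final. Rule (5) is a weighted form of the majority vote of Boyer & Moore (1991).

### 3.4 Escalate

Let $S$ be the set of reviewers already consulted. The policy either closes the stage, recording its current label, or consults an available reviewer. It takes a minimizing action, with ties broken in a fixed way, in

$$J_k(S,a)=\min\Big\{\frac{t_k}{1+e^a}+J_{k+1}(S,a),\ \min_j\Big[\frac{\lambda c_j}{t_k}+q_jJ_k(S\cup\{j\},a+w_j)+(1-q_j)J_k(S\cup\{j\},|a-w_j|)\Big]\Big\}. \tag{6}$$

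Here $q_j=\frac{e^a(1-\eta_j)+\eta_j}{1+e^a}$, $J_{m+1}=0$ and $J_k(S,\infty)=0$. This is the Bayes recursion for independent binary reviewers (Arrow et al., 1949), but its guarantee needs neither independence nor binary labels.

**Proposition 1 (The reference model is the worst case).** *On every instance, with any number of classes, the policy (5)–(6) satisfies*

$$\mathbb EG\le J_1(\emptyset,w_0)\le\sum_{k=1}^m t_kV(\lambda/t_k^2)\le2\Phi(\lambda).$$

The proof is in Appendix A.1. The reference model is itself an instance. Taking $m=1$ therefore shows that $V(\lambda)$ is exactly the minimax value of annotation error plus $\lambda$ times cost.

## 4 Downstream Learning with Staged Data

**Hierarchical loss.** Write $\ell_i^k(f)=\mathbb 1\{f(X_i)\ne Y_i^{R,k}\}$. The pipeline returns a minimizer over $\mathcal F$ of

$$\widehat L(f)=\frac1N\sum_{i=1}^N\Big[\ell_i^0(f)+\sum_{k=1}^m\frac{\mathbb 1\{U_i\le p_k\}}{p_k}\big(\ell_i^k(f)-\ell_i^{k-1}(f)\big)\Big]. \tag{7}$$

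This has the telescoping form of the HAC-R loss. Its levels are stages of a sequential test, and the last level need not be correct.

**Theorem 1 (Minimax risk of hierarchical correction).** *For all reviewers, prerequisites, classes, pool sizes and budgets as in Section 2,*

$$c\Big(\sqrt{d_N/N}+\Phi(d_N/B)\Big)\le\mathcal R(N,B)\le C\Big(\sqrt{d_G/N}+\Phi(d_G/B)\Big).$$

*The pipeline (4)–(7) attains the upper bound. Moreover, if $b^*$ solves $\mathrm{err}(b^*)=\lambda b^*$, then*

$$\tfrac12\Phi(\lambda)\le\sqrt\lambda\int_0^{b^*}\sqrt{\mathrm{err}(b)/b}\;db\le2\Phi(\lambda). \tag{8}$$

The proof is in Appendices A.2–A.5. For binary labels the bounds match. Substituting in (2) gives

$$\Phi(\lambda)=\sqrt\lambda\int_0^{1/\sqrt\lambda}V(t^{-2})\,dt. \tag{9}$$

So in general the bounds differ by $O(\sqrt{d_G/d_N})$, which is $O(\sqrt{\log|\mathcal Y|})$ (Ben-David et al., 1995).

The main difficulty is the lower bound, which must add up the contributions of all scales in (2) without a loss in the number of scales. We start from the reference model and delete equal amounts of probability from its two sides, producing two worlds. The deletion is spread over all depths of review by a clock that advances with the money spent on the example. In both worlds the reviewers only become more accurate. The machine error rates differ by order $\Phi(\lambda)$, yet no strategy gains more than $\lambda$ nats about the world per unit of cost.

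## 5 Consequences

We apply Theorem 1 to four questions. Proofs are in Appendix B.

**Q1: What is a hierarchy worth, and who should review first?** Let $\gamma_j=1-2\eta_j$, and number the reviewers so that $c_j/\gamma_j^2$ is nondecreasing. Define

$$c_{\rm eff}=\Bigg(\sum_{j=1}^K\gamma_j\sqrt{c_j}\prod_{i<j}\sqrt{1-\gamma_i^2}\Bigg)^2.$$

**Theorem 2 (Effective price of a clean label).** *Suppose there are no prerequisites and at least one reviewer is an expert. As $\lambda\downarrow0$, the ratio $\Phi(\lambda)/\sqrt\lambda$ increases to a limit $\Psi$ with*

$$c\sqrt{\eta_0c_{\rm eff}}\le\Psi\le3\sqrt{\eta_0c_{\rm eff}}.$$

*The upper bound still holds when reviewers must be consulted in the chain $1,2,\dots,K$.*

For binary labels, a large pool and all sufficiently small $\varepsilon$, excess risk $\varepsilon$ therefore costs $\Theta(c_{\rm eff}\,\eta_0d/\varepsilon^2)$. The whole hierarchy behaves like one expert charging $c_{\rm eff}$. In this regime, choosing the order adaptively gains only a constant over sorting by $c_j/\gamma_j^2$.

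For example, take $K$ reviewers with a common price $c_h$ and a common $\gamma\in(0,1)$, and add an expert with price $c_e$. Then

$$c_{\rm eff}\asymp\min\{c_h/\gamma^2,\ c_e\}+(1-\gamma^2)^Kc_e.$$

Majority vote has reference error $(1-\gamma^2)^{K/2+o(K)}$. The expert term thus decays at twice the exponential rate of the annotation error.

**Q2: What if no expert is perfect?** As $B,N\to\infty$, the minimax risk becomes $\Theta(V(0))$. This is the reference error of the weighted vote of the machine and all reviewers. No training loss or learned noise model improves on it by more than a constant in the worst case.

**Q3: What happens with three tiers?**

**Corollary 1.** *For binary labels, a machine with error bound $\eta_M$, one human with parameters $(c_h,\eta_H)$ and an expert with price $c_e\ge c_h$,*

$$\mathcal R(N,B)\asymp\sqrt{\frac dN}+\min\Big\{\eta_M,\sqrt{\frac{\eta_Mc_hd}{B}}\Big\}+\min\Big\{\eta_M,\eta_H,\sqrt{\frac{\eta_M\eta_Hc_ed}{B}}\Big\}.$$

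In the worst case, a human with $\eta_H\ge\eta_M$ cannot improve the machine's accuracy alone. The same human still reduces the effective price of the expert to order $c_h+\eta_Hc_e$.

**Q4: Must the reliabilities be known?**

**Theorem 3 (Reliability-adaptive rollback).** *Suppose the reviewers form a chain ending in an expert, and $n=\lfloor B/(2\sum_jc_j)\rfloor\ge2$. There is a pipeline that is not given $\eta_0,\dots,\eta_{K-1}$ and that, for every value of these bounds and every instance obeying them, has expected cost at most $B$ and expected excess risk at most*

$$C\Big(\sqrt{d_G/N}+\Phi(d_G/B)+\frac{K\ln(Kn)}{n}\Big).$$

The extra term does not depend on $\mathcal F$. For fixed reviewers it is $O(B^{-1}\log B)$.

## 6 Related Work

**Human–LLM collaborative inference.** Active inference corrects machine labels by inverse-propensity weighting (Zrnic & Candès, 2024). HAC-R and Chew & Williams (2026) nest this correction over noisy humans and an adjudicator. Angelopoulos et al. (2025) and Brawand et al. (2026) optimize sampling policies for given families of estimators. Cowen-Breen et al. (2026) prove minimax optimality for mean estimation with known covariance and allocations fixed in advance. Ham et al. (2026) study asymptotically optimal hypothesis testing with one AI source and human escalation. Theorem 1 concerns learning a classifier at every budget, compares against all adaptive pipelines, and does not require true labels to be available.

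**Crowdsourcing and label noise.** The closest result is that of Lee & Valiant (2021). They find the optimal adaptive cost of estimating a prevalence from an unlimited supply of equally priced, conditionally i.i.d. answers. Our example with many identical reviewers has the same dependence $\eta_0/(\gamma^2\varepsilon^2)$. Their lower bound holds in a narrower noise model and is not implied by ours. Karger et al. (2014) and Khetan & Oh (2016) study the budget needed for annotation accuracy itself. Zhang & Chaudhuri (2015) combine a weak and a strong labeler under a structural assumption on their disagreements. Im & Grigas (2023) show that instance- and label-dependent noise leaves an irreducible error. Assumption (1) combines bounded noise (Massart & Nédélec, 2006) with dependence on the past in the style of Santha & Vazirani (1986).

**Techniques.** Loss (7) is a randomized multilevel estimator (Giles, 2008; Rhee & Glynn, 2015). Proposition 1 is a least-favorable-model statement in the tradition of Huber (1965). Bounding information per unit cost follows Lee & Valiant (2021) and Ben-David & Blais (2020), and the reduction to one example at a time is due to the former. Multiscale alternatives also appear in lower bounds for nested simulation (Nguyen, 2026). Our square-root clock resembles the step size of Duchi et al. (2011). To our knowledge, the deletion construction, the characterization in Theorem 1 and the formula for $c_{\rm eff}$ are new.

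## 7 Conclusions

Under bounded reviewer errors, the budget–accuracy curve determines the best achievable downstream risk, and a staged form of Acquire–Resolve–Escalate attains it.

The result has limits. Assumption (1) is pointwise, so it is stronger than a bound on average reviewer error. The hard instances let reviewers depend on the trail, and conditionally independent reviewers may permit smaller risk. Without prerequisites, recursion (6) can have exponentially many states, and we have shown that a fixed order suffices only at large budgets. The multiclass gap of $\sqrt{\log|\mathcal Y|}$ also remains open.

## A Theoretical Proofs

### A.1 Proof of Proposition 1

**Value in the reference model.** In this model, rule (5) stores a most probable value of $Z$, and $a$ is its posterior log-odds. By backward induction, policy (6) is optimal from every state, and its initial value is $J_1(\emptyset,w_0)$.

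Draw all answers in advance. One competing policy runs an optimal test for $V(\lambda/t_k^2)$ in stage $k$, reusing answers already bought. Its expected loss is at most $\sum_kt_kV(\lambda/t_k^2)$. Since $V$ is nondecreasing, the $k$-th term is at most $2\int_{t_k/2}^{t_k}V(\lambda/t^2)\,dt$. This proves the last two inequalities.

**Monotonicity.** Fix $(k,S)$. Call the state $(+,a)$ if the stored label is right and $(-,a)$ if it is wrong, and give it *position* $z=\pm a$. Let $v(z)$ be the expected remaining loss from that state with reference reviewers. We claim that $v$ is nonincreasing in position.

Consider the reference problem with log-odds $z$ in favor of $Z=1$. It is optimal to start the policy with confidence $a$ and with label $1$ or $0$, according as the sign is $+$ or $-$. This policy has loss $v(z)$ given $Z=1$. Call its loss given $Z=0$ $\bar v(z)$. For $z<z'$, optimality gives

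$$e^zv(z)+\bar v(z)\le e^zv(z')+\bar v(z'),\qquad e^{z'}v(z')+\bar v(z')\le e^{z'}v(z)+\bar v(z).$$

Adding these yields $v(z')\le v(z)$. Also $v(+,0)\le v(-,0)$, because the two states take the same actions and merge at the first answer of positive weight.

**Arbitrary instances.** Condition on $(X,Y^M,Y)$ and the trail. We show by backward induction that the expected remaining loss is at most $v$ at the current state. The action depends only on $(k,S,a)$. Closing a stage, or consulting a reviewer of weight $0$ or $\infty$, has the same effect as in the reference model.

Suppose $0<w_j<\infty$. A right answer leads to the same state as in the reference model, at position $z+w_j$. A wrong answer leads to the reference state at position $z-w_j$, with one exception: the stored label and the answer are two different wrong labels. Then the new state is $(-,|a-w_j|)$, which is no worse than the reference state $(-,a+w_j)$.

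If the actual conditional error probability is $\eta\le\eta_j$, the expected continuation loss is therefore at most $(1-\eta)v(z+w_j)+\eta v(z-w_j)$. By monotonicity this is largest at $\eta=\eta_j$, which completes the induction. The same comparison applies to the initial state, which is wrong with probability at most $\eta_0$. ∎

### A.2 Upper Bound in Theorem 1

**Lemma 1.** *Write $d=d_G$. Take any staged policy, let $J=\mathbb EG$, and use (4) with any $A>0$. The expected cost is at most $dJ/(\lambda A)$, and the minimizer of (7) has expected excess risk at most $C(\sqrt{d/N}+2^{-m}+J+A)$.*

*Proof.* The expected cost is

$$N\sum_kp_k\mathbb EC_k\le\frac dA\sum_k\frac{\mathbb EC_k}{t_k}\le\frac{dJ}{\lambda A}.$$

Let $\varepsilon_k=\Pr[Y^{R,k}\ne Y]$, so that $\sum_{k\ge1}t_k\varepsilon_k\le J$. By telescoping, $\mathbb E\widehat L(f)=\Pr[f(X)\ne Y^{R,m}]$. This is within $\varepsilon_m\le J$ of $L(f)$.

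Let $k_0$ be the last index with $p_{k_0}=1$, and let $\mathbf e_y$ denote the unit vectors of $\mathbb R^{\mathcal Y}$. The $i$-th summand of (7) equals $1-W_i(f(X_i))$, where

$$W_i=\mathbf e_{Y_i^{R,k_0}}+\sum_{k>k_0}\frac{\mathbb 1\{U_i\le p_k\}}{p_k}\big(\mathbf e_{Y_i^{R,k}}-\mathbf e_{Y_i^{R,k-1}}\big).$$

For $k>k_0$ the numbers $1/p_k$ double at each step, so any sum of distinct ones is at most twice its largest term. Hence

$$\mathbb E\|W_i\|_2^2\le2+16\sum_{k>k_0}\frac{\varepsilon_k+\varepsilon_{k-1}}{p_k}\le2+\frac{48NA(J+2^{-m})}{d}.$$

Given the data, the Rademacher process $f\mapsto\sum_i\pm W_i(f(X_i))$ has squared canonical distance at most

$$2\sum_{i,y}W_i(y)^2\,\big|\mathbb 1\{f(X_i)=y\}-\mathbb 1\{g(X_i)=y\}\big|.$$

A class of sets of VC dimension $d$ has $L_2$ covering numbers at most $(C/\epsilon)^{2d}$, for $0<\epsilon\le1$, under every probability measure (Haussler, 1995). Apply this to the graphs of $\mathcal F$, with weights proportional to $W_i(y)^2$. Symmetrization and Dudley's entropy bound give

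$$\mathbb E\sup_f|\widehat L(f)-\mathbb E\widehat L(f)|\le C\sqrt{\frac{d\,\mathbb E\|W_1\|_2^2}{N}}\le C'\Big(\sqrt{d/N}+\sqrt{A(J+2^{-m})}\Big).$$

The expected excess risk is at most twice this quantity plus $2J$. ∎

For our pipeline, Proposition 1 gives $J\le A=2\Phi(d_G/B)$, and $2^{-m}\le1/N$. Lemma 1 yields both the budget constraint and the upper bound.

### A.3 Two Worlds That Are Expensive to Distinguish

A *world* is a law for the bit $Z$ together with binary response distributions given $Z$ and the trail.

**Lemma 2.** *For every $\lambda>0$ there are worlds $\mathsf A,\mathsf B$, in which $Z=1$ has probabilities $\theta_{\mathsf A},\theta_{\mathsf B}$, such that:*

*(a) in both, reviewer $j$ errs with probability at most $\eta_j$ given $Z$ and the trail;*

*(b) $\theta_{\mathsf A}-\theta_{\mathsf B}\ge\Phi(\lambda)/8$ and $(\theta_{\mathsf A}+\theta_{\mathsf B})/2\le\eta_0$;*

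*(c) for every deterministic decision tree, the laws $Q_{\mathsf A},Q_{\mathsf B}$ of its final trail satisfy $\mathrm{KL}(Q_{\mathsf A}\|Q_{\mathsf B})\le\lambda\,\mathbb E_{\mathsf A}[\mathrm{cost}]$, and likewise with $\mathsf A,\mathsf B$ exchanged.*

*Proof.* Let $P_z(h)$ be the reference probability that $Z=z$ and the reviewers in $h$ give the answers in $h$. Put

$$P=P_0+P_1,\qquad \pi=P_1/P,\qquad \nu=P_0P_1/P,$$

with $\pi=\nu=0$ when $P=0$. Once a next reviewer $j$ is chosen, write $h0$ and $h1$ for the two extensions of $h$.

**Step 1: a Bellman inequality.** Let $V_S(m_0,m_1;\rho)$ be the minimum, over tests that continue from the consulted set $S$, of

$$\sum_{z}m_z\,\mathbb E\big[\mathbb 1\{\text{error}\}+\rho\cdot\text{further cost}\mid Z=z\big].$$

This function is homogeneous of degree one in $(m_0,m_1)$, nondecreasing in each $m_z$, and at most $\min(m_0,m_1)$. For $\tau\in[0,1]$ define

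$$F(h,\tau)=\int_\tau^1V_{S(h)}\big(P_0(h),P_1(h);\lambda/t^2\big)\,dt.$$

Then $F(\emptyset,0)=\Phi(\lambda)$. If $\nu(h)>0$ and $j$ is available, set

$$\bar\tau=\min\Big\{1,\sqrt{\tau^2+\lambda c_jP(h)/\nu(h)}\Big\}.$$

We claim that

$$F(h,\tau)\le4\nu(h)(\bar\tau-\tau)+F(h0,\bar\tau)+F(h1,\bar\tau). \tag{10}$$

On $[\tau,\bar\tau]$ the integrand is at most $\min(P_0,P_1)\le2\nu$. If $\bar\tau<1$, bound the integrand on $[\bar\tau,1]$ by consulting $j$ and continuing optimally. That consultation contributes at most

$$\lambda c_jP/\bar\tau=\nu(\bar\tau^2-\tau^2)/\bar\tau\le2\nu(\bar\tau-\tau).$$

This proves (10).

**Step 2: the deleted mass.** To each trail we attach numbers $\phi_0,\phi_1\ge0$, a clock $\tau=\phi_0+\phi_1\le1$ and a remainder $r$, with the invariant

$$0\le r(h)\le F(h,\tau(h))/4.$$

Start with $\phi_0=\phi_1=0$ and $r=\Phi(\lambda)/4$. For each trail $h$ and each available $j$, define a step $\Delta$ and new remainders as follows.

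- If $\nu=0$, then $r=0$. Put $\Delta=0$ and $r(h0)=r(h1)=0$.
- If $\nu>0$ and $r\le\nu(\bar\tau-\tau)$, put $\Delta=r/\nu$ and $r(h0)=r(h1)=0$.
- Otherwise put $\Delta=\bar\tau-\tau$ and $r(hb)=\alpha F(hb,\bar\tau)/4$ for $b=0,1$. Choose the common factor $\alpha$ so that these sum to $r-\nu\Delta$. By (10), this is possible with $0<\alpha\le1$.

Give both extensions the values $\phi_0'=\phi_0+\pi\Delta$ and $\phi_1'=\phi_1+(1-\pi)\Delta$, so that $\tau'=\tau+\Delta$. The invariant is preserved, and in every case

$$r(h)=\nu\Delta+r(h0)+r(h1),\qquad(\tau'^2-\tau^2)\,\pi(1-\pi)\le\lambda c_j. \tag{11}$$

Define $D_z=P_z\phi_z+r$. Since $P_0\pi=P_1(1-\pi)=\nu$, the first part of (11) gives $D_z(h)=D_z(h0)+D_z(h1)$ for every choice of $j$. Also $0\le D_z\le P_z$, because $\phi_z\le\tau$ and $r\le(1-\tau)P_z/4$.

Put $\kappa=1-\Phi(\lambda)/8$. Assign to $(Z=0,h)$ and $(Z=1,h)$ the masses

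$$\mathsf A:\ \frac{(P_0-D_0/2,\ \ P_1)}{\kappa},\qquad\qquad\mathsf B:\ \frac{(P_0,\ \ P_1-D_1/2)}{\kappa}.$$

These masses are nonnegative, additive over each pair of extensions, and sum to one at the empty trail. Their ratios therefore define two worlds. At states of mass zero, let reviewers answer correctly.

We have $\theta_{\mathsf A}=\eta_0/\kappa$ and $\theta_{\mathsf B}=(\eta_0-\Phi(\lambda)/8)/\kappa$. Together with $\eta_0\le1/2$, this gives (b).

**Step 3: reviewers only improve.** Write $\eta=\eta_j$ and consider $Z=1$ in world $\mathsf B$, where the wrong answer is $0$. Since $P_1(h0)=\eta P_1(h)$, property (a) is equivalent to

$$(1-\eta)D_1(h0)\ge\eta D_1(h1).$$

The terms containing $\phi_1'$ are equal on the two sides. For the remainders, let $S'=S(h)\cup\{j\}$. At every $\rho$, homogeneity and monotonicity give

$$\begin{aligned}(1-\eta)V_{S'}\big((1-\eta)P_0,\ \eta P_1\big)&=V_{S'}\big((1-\eta)^2P_0,\ \eta(1-\eta)P_1\big)\\&\ge V_{S'}\big(\eta^2P_0,\ \eta(1-\eta)P_1\big)\\&=\eta V_{S'}\big(\eta P_0,\ (1-\eta)P_1\big).\end{aligned}$$

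Integrating gives $(1-\eta)r(h0)\ge\eta r(h1)$, as required. The case $Z=0$ in world $\mathsf A$ is symmetric. In the other two cases the responses are those of the reference model.

**Step 4: information per unit cost.** Fix a tree, and take expectations in the reference model. Along its path let

$$g=(D_1-D_0)/P=\pi\tau-\phi_0.$$

This process starts at zero, and its $t$-th increment is $\tau_t(\pi_t-\pi_{t-1})$. The posterior $\pi_t$ is a martingale, and $\tau_t$ is known before the $t$-th answer. Thus

$$\mathbb Eg_{\rm end}^2=\mathbb E\sum_t\tau_t^2(\pi_t-\pi_{t-1})^2=\mathbb E\sum_l(\tau_l^2-\tau_{l-1}^2)\sum_{t\ge l}(\pi_t-\pi_{t-1})^2.$$

Given the first $l-1$ answers, the inner sum has expectation at most $\pi_{l-1}(1-\pi_{l-1})$. By (11), $\mathbb Eg_{\rm end}^2\le\lambda\,\mathbb E[\mathrm{cost}]$.

Both $Q_{\mathsf A}$ and $Q_{\mathsf B}$ are at least $P/(2\kappa)$, and $Q_{\mathsf A}-Q_{\mathsf B}=Pg/(2\kappa)$. Bounding KL by the chi-square divergence gives

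$$\mathrm{KL}(Q_{\mathsf A}\|Q_{\mathsf B})\le\frac{\mathbb Eg_{\rm end}^2}{2\kappa}\le\frac{\lambda\,\mathbb E[\mathrm{cost}]}{2\kappa}\le\lambda\,\mathbb E_{\mathsf A}[\mathrm{cost}].$$

The reverse direction is identical. ∎

### A.4 Lower Bound in Theorem 1

Let $d=d_N$, and take shattered points $x_1,\dots,x_d$ with label pairs $(y_l^0,y_l^1)$. Apply Lemma 2 with $\lambda=d/B$, and put $\Delta=\theta_{\mathsf A}-\theta_{\mathsf B}$.

For $v\in\{0,1\}^d$ define an instance as follows. Draw $X=x_l$ uniformly, and draw $Y^M$ uniformly from its label pair. Use world $\mathsf B$ if $Y^M=y_l^{v_l}$, and world $\mathsf A$ otherwise. For both the truth and the answers, bit $0$ means $Y^M$ and bit $1$ means the other label.

By (a) and (b) this is a valid instance, and $\Pr[Y=y_l^{v_l}\mid X=x_l]=(1+\Delta)/2$. Every $l$ with $\hat f(x_l)\ne y_l^{v_l}$ adds at least $\Delta/d$ to the excess risk.

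Fix a pipeline. Let $\mathbb P_v$ be the law of its transcript, including its random seed, and let $v^l$ be $v$ with bit $l$ flipped. The log-likelihood ratio of $\mathbb P_v$ to $\mathbb P_{v^l}$ is a sum, over examples at $x_l$, of the log-ratios of their final trails in the two worlds.

Pre-draw for each example its truth and a table of answers to every possible consultation. To handle example $i$, condition on the seed, on all free observations, and on the truths and tables of the other examples. The pipeline then acts on example $i$ as a deterministic tree, even if it interleaves or revisits examples. Property (c) gives

$$\mathrm{KL}(\mathbb P_v\|\mathbb P_{v^l})\le\lambda\,\mathbb E_v[\text{cost spent on examples at }x_l].$$

The average of these divergences over $l$ is at most $\lambda B/d=1$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $2^{-1/2}$. Pairing $v$ with $v^l$ shows that, for uniform $v$, the expected fraction of points with $\hat f(x_l)\ne y_l^{v_l}$ is at least $(1-2^{-1/2})/2>1/7$. Therefore

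$$\mathcal R(N,B)\ge\Delta/7\ge\Phi(d/B)/56.$$

For the sampling term, make the machine and all reviewers always correct. Set $\Pr[Y=y_l^{v_l}\mid X=x_l]=(1+\Delta)/2$ with $\Delta=\frac13\sqrt{d/N}$. Neighboring instances have divergence at most $\frac Nd\cdot\frac{4\Delta^2}{1-\Delta^2}\le1$. The same argument gives $\mathcal R(N,B)\ge\sqrt{d/N}/21$. ∎

### A.5 Proof of (8)

Let $b_\rho$ be the unique solution of $\mathrm{err}(b)=\rho b$. Monotonicity gives $\rho b_\rho\le V(\rho)\le2\rho b_\rho$. Hence $\Phi_0\le\Phi(\lambda)\le2\Phi_0$, where $\Phi_0=\int_0^1\lambda t^{-2}b_{\lambda/t^2}\,dt$.

Now $b<b_{\lambda/t^2}$ exactly when $t>\sqrt{\lambda b/\mathrm{err}(b)}$. Writing $I$ for the middle term of (8), Fubini's theorem gives $\Phi_0=I-\lambda b^*$. Thus $\Phi(\lambda)\le2I$. Since $\lambda b^*\le V(\lambda)\le\Phi(\lambda)$, also $I\le2\Phi(\lambda)$. ∎

## B Proofs of the Consequences

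### B.1 Proof of Theorem 2

By (9), $\Phi(\lambda)/\sqrt\lambda$ increases to $\Psi=\int_0^\infty V(t^{-2})\,dt$. We work in the reference model with all answers drawn in advance. Let $j^*$ be the first expert, and for $j\le j^*$ put

$$s_j=\sqrt{c_j}/\gamma_j,\qquad\zeta_j=\sqrt{1-\gamma_j^2},\qquad\beta_j=\prod_{i<j}\zeta_i.$$

Then $\sqrt{c_{\rm eff}}=\sum_{j\le j^*}\gamma_j^2s_j\beta_j$.

Let $\sigma_j>0$ be the posterior standard deviation of $Z$ given the answers of reviewers $1,\dots,j-1$. In particular $\sigma_1^2=\eta_0(1-\eta_0)$. For each list of these answers, $P\sigma_j=\sqrt{P_0P_1}=\sigma_1\beta_j2^{-(j-1)}$. So for any function $g$ of them,

$$\mathbb E[\sigma_jg]=\sigma_1\beta_j\,\widetilde{\mathbb E}g, \tag{12}$$

where $\widetilde{\mathbb E}$ makes the answers independent fair bits.

**Upper bound.** Put $\alpha_1=s_1$ and $\alpha_j=s_j-\zeta_{j-1}s_{j-1}\ge0$, so that $\sum_{i\le j}\alpha_i\beta_j/\beta_i=s_j$. Let $T_j=\sum_{i\le j}\alpha_i/\sigma_i$, which is known before reviewer $j$ is consulted.

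For parameter $t$, consult reviewers $1,\dots,j^*$ in order while $T_j\le t$, and then guess the more probable value. If $t\in[T_{j-1},T_j)$, the test stops before $j$ and has conditional error at most $2\sigma_j^2$. Integrating over $t$ gives

$$\Psi\le\mathbb E\sum_{j\le j^*}\big(2\alpha_j\sigma_j+c_j/T_j\big).$$

By Cauchy–Schwarz, $s_j^2\le T_j\sum_{i\le j}\alpha_i\sigma_i\beta_j^2/\beta_i^2$. Also $c_j=\gamma_j^2s_j^2$, and $\sum_{j\ge i}\gamma_j^2\beta_j^2\le\beta_i^2$ by telescoping. Hence $\sum_jc_j/T_j\le\sum_i\alpha_i\sigma_i$. Using (12) and $\zeta_{j^*}=0$,

$$\Psi\le3\sigma_1\sum_{j\le j^*}\alpha_j\beta_j=3\sigma_1\sum_{j\le j^*}(1-\zeta_j^2)s_j\beta_j=3\sigma_1\sqrt{c_{\rm eff}}.$$

**Lower bound, Step 1: one scale.** Take any test and any prior with variance $\sigma^2$. Let $\Gamma$ be the sum of $\gamma_j^2$ over the reviewers consulted. We claim that

$$\Pr[\text{error}]+\sigma^2\,\mathbb E\Gamma\ge\sigma^2/2. \tag{13}$$

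It suffices to treat deterministic tests. Let $Q_z$ be the probability of reaching a node given $Z=z$, and let $H=Q_0Q_1/(Q_0+Q_1)\le\min(Q_0,Q_1)$. At the root $H=1/2$.

At a node that consults $j$, the inequality $1/x+1/y\ge4/(x+y)$ shows that the children's values of $H$ sum to at least $4\eta_j(1-\eta_j)H=(1-\gamma_j^2)H$. So $\sum_{\rm leaves}H\ge1/2-\mathbb E\Gamma$. The error probability is at least $\sigma^2\sum_{\rm leaves}H$, which proves (13).

**Step 2: adding scales.** Split $1,\dots,j^*$ into consecutive blocks, closing a block as soon as its sum of $\gamma_j^2$ reaches $1/2$. Let the blocks end at $j_1<j_2<\cdots$. The last ends at $j^*$. With $s_{j_0}=0$, define

$$\delta_k=s_{j_k}^2-s_{j_{k-1}}^2,\qquad r_k=\sqrt{\delta_k}\,\beta_{j_k},\qquad R_k^2=\sum_{i\le k}\delta_i/\sigma_{j_i}^2.$$

For a test that consults reviewers in any order, let $\Gamma_k$ be the sum of $\gamma_j^2$ over consulted $j\ge j_k$. The numbering of the reviewers gives $\sum_k\delta_k\Gamma_k\le\mathrm{cost}$.

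Apply (13), with $\sigma_{j_k}$ and $\Gamma_k$, conditionally on the answers before $j_k$. Multiply it by $\delta_k\mathbb 1\{R_k\le t\}/(\sigma_{j_k}^2t^2)$, which those answers determine. These multipliers sum to at most one on every outcome. Summing over $k$, taking expectations and then integrating over $t$ gives

$$V(t^{-2})\ge\frac1{2t^2}\,\mathbb E\sum_k\delta_k\mathbb 1\{R_k\le t\},\qquad\Psi\ge\frac12\sum_k\mathbb E\frac{\delta_k}{R_k}.$$

**Step 3: change of measure.** Fix $k$ with $\delta_k>0$, and put $\xi_i=\sqrt{\delta_i/\delta_k}\;\sigma_{j_k}/\sigma_{j_i}$. By (12), the inequality $(\sum\xi_i^2)^{1/2}\le(\sum\sqrt{\xi_i})^2$ and Jensen's inequality,

$$\mathbb E\frac{\delta_k}{R_k}=\sigma_1r_k\,\widetilde{\mathbb E}\Big[\Big(\sum_{i\le k}\xi_i^2\Big)^{-1/2}\Big]\ge\sigma_1r_k\Big(\sum_{i\le k}\widetilde{\mathbb E}\sqrt{\xi_i}\Big)^{-2}.$$

At log-odds $\Lambda$, the posterior standard deviation is $1/(2\cosh(\Lambda/2))$. Under $\widetilde{\mathbb E}$, the log-odds have independent symmetric increments $\pm w_j$. Therefore

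$$\widetilde{\mathbb E}\sqrt{\sigma_{j_k}/\sigma_{j_i}}\le2\prod_{j_i\le j<j_k}\cosh(w_j/4),\qquad\cosh^2(w_j/4)=\frac{1+\zeta_j}{2\zeta_j}\le\frac{e^{-\gamma_j^2/4}}{\zeta_j}.$$

The product covers at least $k-i-1$ full blocks, so $\widetilde{\mathbb E}\sqrt{\xi_i}\le2\sqrt{r_i/r_k}\,e^{-(k-i-1)/16}$.

Put $g_k=\sum_{i\le k}\sqrt{r_i}\,e^{-(k-i-1)/16}>0$. Young's convolution inequality gives $\sum_kg_k^2\le C\sum_kr_k$. By Cauchy–Schwarz,

$$\Psi\ge\frac{\sigma_1}{8}\sum_k\frac{r_k^2}{g_k^2}\ge\frac{\sigma_1}{8}\cdot\frac{(\sum_kr_k)^2}{\sum_kg_k^2}\ge c\,\sigma_1\sum_kr_k.$$

**Step 4: comparison with $c_{\rm eff}$.** In block $k$, the sum of $\gamma_j^2$ is below $3/2$, and it is below $1/2$ without the last reviewer. Hence $\beta_j\le\sqrt2\,\beta_{j_k}$ throughout the block, and $\sqrt{c_{\rm eff}}\le3\sum_ks_{j_k}\beta_{j_k}$. Finally,

$$s_{j_k}\beta_{j_k}\le\sum_{i\le k}r_i\,\beta_{j_k}/\beta_{j_i}\le\sum_{i\le k}r_i\,e^{-(k-i-1)/4}.$$

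Thus $\sqrt{c_{\rm eff}}\le C\sum_kr_k$. Since $\sigma_1^2\ge\eta_0/2$, the proof is complete. ∎

### B.2 Proof of Corollary 1

Write $\mu=\eta_M$ and $\eta=\eta_H$. A test that consults anyone can consult the human first, which at most doubles its cost. After a disagreement or an agreement, it either guesses or buys the truth. Thus

$$V(\rho)\asymp\min\{\mu,\ \rho c_h+T_1+T_2\},\qquad T_1=\min\{\mu\wedge\eta,\ \rho c_e(\mu\vee\eta)\},\qquad T_2=\min\{\mu\eta,\ \rho c_e\}.$$

Since $T_1,T_2\le\mu$, we get $V(\rho)\asymp\min\{\mu,\rho c_h\}+T_1+T_2$. Apply $\int_0^1\min\{x,y/t^2\}\,dt\asymp\min\{x,\sqrt{xy}\}$ to each term. Up to a constant, the contribution of $T_2$ is at most that of $T_1$. Theorem 1 gives the result. ∎

### B.3 Proof of Theorem 3

If $2n>N$, the budget covers full review of the pool, and empirical risk minimization suffices. Otherwise, keep $\lambda$ and $m$ as in Section 3.1 and put $W=\lceil\ln(Kn)\rceil$.

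**A finite family with bounded loss.** For every vector $(w_0,\dots,w_{K-1})\in\{0,1/K,\dots,W\}^K$, form the policy (5)–(6) and modify it as follows. It makes the same consultations in the same order, but closes stage $k$ early if the next one would bring its total spending above $t_k^2/\lambda$. Call the resulting family $\Pi$.

The modified loss $G'$ is at most $2\sum_kt_k\le4$. Consultations are only postponed or dropped, so the cost term does not grow. The $k$-th recorded label changes only if the original costs satisfy $C_1+\dots+C_k>t_k^2/\lambda$. Therefore

$$G'\le G+\sum_k\frac{\lambda(C_1+\dots+C_k)}{t_k}\le3G.$$

**One member is good.** Round the true weights down to the grid, and call a source *capped* if its weight exceeded $W$. The instance obeys the weakened error bounds. Let $V'$ and $\Phi'$ be the corresponding functions (2).

Take an optimal test for $V(\rho)$ and stop it before its cost exceeds $1/\rho$. Its loss is now at most $2$ and has at most doubled. After rounding, any pattern of errors in which no capped source errs is at most $e$ times as likely as before. Some capped source errs with probability at most $Ke^{-W}\le1/n$. Thus $V'\le2eV+2/n$, and Proposition 1 gives

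$$\min_\Pi\mathbb EG'\le6\Phi'(\lambda)\le C\big(\Phi(\lambda)+1/n\big).$$

**Selection.** Review $n$ pilot examples along the whole chain, at cost at most $B/2$. Every policy sees only a prefix of the chain, so its loss on these examples can be computed. Select the policy with the smallest empirical loss $\hat J$, and let $J$ be its true expected loss. Put

$$u=\ln(n|\Pi|)\ge1,\qquad A=8\hat J+128u/n.$$

By the multiplicative Chernoff bound and a union bound, $J\le2\hat J+32u/n=A/4$ with probability at least $1-1/n$. Always $J\le4$ and $J/A\le n/32$. Hence

$$\mathbb E[J/A]\le\tfrac12,\qquad\mathbb EJ\le\tfrac14\mathbb EA+\tfrac4n,\qquad\mathbb EA\le8\min_\Pi\mathbb EG'+\tfrac{128u}{n}.$$

Conditionally on the pilot, apply Lemma 1 with this policy and this $A$ to the remaining $N-n\ge N/2$ examples. Their expected cost is at most $B\,\mathbb E[J/A]\le B/2$. The risk bound follows from $u\le CK\ln(Kn)$. ∎

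## C Extension to Scored Examples

Suppose each example also carries a free score $s$, such as a discretized label-error score, with a known distribution on a finite set. Let the bounds $\eta_0(s),\dots,\eta_K(s)$ hold conditionally on $s$. This allows examples that are hard for the machine to have weaker human guarantees as well.

Theorem 1 then holds with $V$ replaced by $\mathbb E_sV_s$, and with $\mathrm{err}$ defined by tests that see $s$. For the upper bound, run on each example the policy for its score, so that $\mathbb EG\le2\mathbb E_s\Phi_s(\lambda)$, and apply Lemma 1. For the lower bound, draw $s$ independently of $(X,Y^M)$ and use the worlds of Lemma 2 for that score. The gap $\Delta$ in Appendix A.4 is then at least $\mathbb E_s\Phi_s(\lambda)/8$, and the bound on information per unit cost is unchanged.
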